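# Observer Design from Jacobian Bounds on Nonconvex Safe Sets: An Exact Criterion and the Sharp Cost of Spherical Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogri, Qureshi, Bell, and Kamalapurkar derive a shrinking safety margin from an observer whose element-wise Jacobian bounds hold on a ball containing the safe set. This paper determines when bounds on the safe set alone are enough. The setting is a compact connected safe set with $C^1$ boundary, a linear output, and bounds that satisfy the standard vertex linear matrix inequality (LMI). Such bounds always yield an observer if and only if any two safe states with equal outputs are joined by a safe, coordinate-wise monotone path. Otherwise, the LMI can certify any prescribed rate for a plant that has no convergent estimator.

For disjoint spherical obstacles inside a ball, two repairs are developed and shown to be sharp. The first adds to each Jacobian half-width the smallest other half-width in its row. The second applies when the LMI tolerates half-widths larger by a factor $1+\varepsilon$. Measuring $O(1+1/\varepsilon)$ further state variables then restores the certified rate and margin, whatever the dimension and the number of obstacles. As $\varepsilon\to0$, this order is optimal among choices of state variables made from the bounds.

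## 1 Introduction

Output-feedback barrier methods tighten a safety constraint by a bound on the estimation error [1–5]. In [1], that bound is
$$\xi(t)=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}\;\epsilon_0e^{-\alpha t},\tag{1}$$
where $\epsilon_0$ bounds the initial error and $(P,\alpha)$ is computed from element-wise Jacobian bounds. An advantage emphasized in [1] is that these bounds are local. However, they are imposed on a ball that contains the safe set, and hence inside the obstacles that the controller avoids. There the model may be singular or unidentified. This raises the question of how far the region on which the bounds hold can be reduced.

### Related Work on Bounded-Jacobian Observers

The mean value theorem turns Jacobian bounds into linear parameter-varying error dynamics [6], for which observer gains follow from a vertex LMI [7]. Bounds that are not global have been handled by Hilbert projection onto a convex set [8, 1] and by Lipschitz extension of the model [9]. Sanfelice and Praly [10] relate Riemannian observers to geodesic convexity of the working region and of the output level sets. Their necessary conditions concern observers that decrease a given distance, whereas the obstructions below apply to every estimator.

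### Extension from Nonconvex Sets

Several tools used here are classical. That derivative bounds control increments through the lengths of interior paths goes back at least to Whitney [11], and the extension formula is McShane's [12]. Sets in which all pairs of points are joined by monotone paths are known as staircase connected or $\ell_1$-convex [13]. The lower bound on sensors uses a moment argument from the proof of the Friedgut–Kalai–Naor theorem [14], as presented in [15]. The three results listed next appear to be new.

### Contribution

1. For a given output matrix, the compact connected $C^1$ safe sets on which LMI-feasible bounds always suffice are characterized (Theorem 1). They include nonconvex sets. A set with a hole qualifies only if the whole state is measured (Corollary 1).
2. For disjoint spherical obstacles inside a ball, the least widening of the bounds that restores the mean value inequality is found in closed form (Theorem 2).
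3. For the same sets, the worst-case number of further state variables that must be measured, when they are chosen from the bounds, is shown to be $\Theta(1/\varepsilon)$ as the LMI margin $\varepsilon$ tends to zero (Theorems 3 and 4).

### Organization

Section 2 formulates the problem, and Section 3 constructs the observer. Section 4 proves the criterion. Sections 5 and 6 treat widened bounds and additional sensors. Section 7 gives an example in which safety is lost, and Section 8 discusses limitations.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $\mathbf e_j$, and $\mathbf 1$ is the vector of ones. Absolute values, signs, and the relation $\le$ act element-wise, while $\prec$ and $\succ$ denote definiteness. The $i$-th row of $A$ is $A_i$.

## 2 Problem Formulation and Preliminaries

### 2.1 System Description

The plant is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad y=Cx,$$
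where $x\in\mathbb R^n$, $n\ge2$, and $u$ takes values in a compact set $\mathcal U$ that contains $0$.

**Assumption 1.** The safe set $\mathcal S=\{h\ge0\}$ is compact and connected, $h$ is $C^1$, and $\nabla h\ne0$ where $h=0$. The functions $f$ and $g$ are $C^1$ near $\mathcal S$.

This assumption is in force throughout. Given $n\times n$ matrices $A$ and $\Delta\ge0$, a plant is *admissible* if
$$|\nabla_xF(x,u)-A|\le\Delta\qquad\text{for all }x\in\mathcal S,\ u\in\mathcal U.\tag{2}$$

For $P\succ0$ and $\alpha>0$, a *$(P,\alpha)$-observer* is a system
$$\dot{\hat x}=\bar F(\hat x,u)+L(y-C\hat x),\tag{3}$$
with $\bar F$ continuous and globally Lipschitz in $\hat x$, such that $V=\tilde x^\top P\tilde x$, with $\tilde x=x-\hat x$, satisfies $\dot V\le-2\alpha V$ for all $x\in\mathcal S$, $\hat x\in\mathbb R^n$, and $u\in\mathcal U$. This is the conclusion of the observer theorem of [1], restricted to safe states. It gives $\|\tilde x(t)\|\le\xi(t)$ for as long as the plant is safe.

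A plant is *ambiguous* if $f(a)=f(b)=0$ and $Ca=Cb$ for two distinct points $a,b\in\mathcal S$. Under zero input, these safe equilibria generate identical data. No estimator can therefore converge to both from the same initialization.

### 2.2 Formulation of LMI Conditions

The vertex LMI (cf. [7]) asks for $P\succ0$ and $L$ such that
$$(K-LC)^\top P+P(K-LC)+2\alpha P\prec0\quad\text{whenever }|K-A|\le\Delta.\tag{4}$$
The gain can be eliminated using the following form of Finsler's lemma, which holds by compactness of the unit sphere.

**(F)** If a continuous function of $v$, homogeneous of degree two, is negative on $\ker C\setminus\{0\}$, then subtracting $\gamma\|Cv\|^2$ makes it negative on $\mathbb R^n\setminus\{0\}$ for large $\gamma$.

The maximum of $v^\top PKv$ over $K$ is $v^\top PAv+|Pv|^\top\Delta|v|$. Hence (4) holds for some $L$, which can be taken as $\gamma P^{-1}C^\top$, if and only if
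$$v^\top P(A+\alpha I)v+|Pv|^\top\Delta|v|<0\qquad\text{for all }v\in\ker C\setminus\{0\}.\tag{5}$$
In that case, $(P,\alpha)$ is said to *certify* $(A,\Delta,C)$.

**Remark 1.** The LMI printed in [1] is quantified over a matrix $\theta$ with entries in $[0,1]$, and its leading block is $2\alpha P\succ0$ at $\theta=0$. For this reason, (4) is used in its place. The injection gains of [1] act through $C\tilde x$ when the projection is inactive, so they do not affect the expression in (5).

The objective is to decide when a certificate yields a $(P,\alpha)$-observer for every admissible plant, and what has to be added when it does not.

## 3 Observer Design using Path Distances

For $w\in\mathbb R^n$ with $w\ge0$, the $w$-length of a continuous path of bounded variation is $\sum_jw_j\operatorname{TV}(x_j)$, where TV denotes total variation. Let $\rho_w(a,b)$ be the infimum of this length over paths in $\mathcal S$ from $a$ to $b$. Write $\rho_i$ for $\rho_w$ with $w^\top=\Delta_i$. Integration of (2) along paths gives
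$$|F_i(a,u)-F_i(b,u)-A_i(a-b)|\le\rho_i(a,b).\tag{6}$$
The following lemma turns any seminorm bound on these distances into an observer.

**Lemma 1.** *Let $P\succ0$ and $\alpha>0$, and let $N_1,\dots,N_n$ be seminorms on $\mathbb R^n$. If*

*H1: $\rho_i(a,b)\le N_i(a-b)$ for all $a,b\in\mathcal S$ and all $i$, and*

*H2: $v^\top P(A+\alpha I)v+\sum_i|(Pv)_i|N_i(v)<0$ on $\ker C\setminus\{0\}$,*

*then every admissible plant has a $(P,\alpha)$-observer.*

*Proof.* Define
$$\bar F_i(x,u)=A_ix+\min_{z\in\mathcal S}\big[F_i(z,u)-A_iz+N_i(x-z)\big].$$
This function is continuous, and it equals $F_i$ on $\mathcal S$ by (6) and H1. The triangle inequality gives $|\bar F_i(x,u)-\bar F_i(\hat x,u)-A_i\tilde x|\le N_i(\tilde x)$ for all $x$ and $\hat x$. With $L=\gamma P^{-1}C^\top$ and $x\in\mathcal S$,
$$\tfrac12\dot V\le\tilde x^\top PA\tilde x+\sum_i|(P\tilde x)_i|N_i(\tilde x)-\gamma\|C\tilde x\|^2.$$
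By H2 and (F), the right side is at most $-\alpha V$ for large $\gamma$. ∎

The next lemma collects the consequences of the regularity of $\mathcal S$.

**Lemma 2.** *(a) The function $\rho_w$ is finite and continuous. For each $\delta>0$, there is $r>0$ such that $\rho_w(a,b)\le w^\top|a-b|+\delta\|a-b\|$ whenever $\|a-b\|\le r$.*

*(b) If $D<\rho_{\mathbf 1}(a,b)$, then some smooth $G:\mathbb R^n\to\mathbb R$ satisfies $G(b)-G(a)>D$ and $|\partial_jG|\le1$ on $\mathcal S$ for all $j$.*

*Proof.* Choose a smooth, compactly supported vector field $\nu$ with $\nabla h\,\nu\ge2$ on $\partial\mathcal S$.

(a) If the segment $[a,b]$ lies in $\mathcal S$, the estimate is immediate. Otherwise, the segment meets $\partial\mathcal S$, and when it is short, $\nabla h(x)\nu(a)\ge1$ for $x$ near it. Uniform continuity of $\nabla h$ near $\mathcal S$ gives $h\ge-o(\|a-b\|)$ on the segment, uniformly in $a$ and $b$. Thus, the polygon through $a$, $a+\lambda\nu(a)$, $b+\lambda\nu(a)$, and $b$ lies in $\mathcal S$ for some $\lambda=o(\|a-b\|)$, which proves the estimate. Finiteness and continuity follow from connectedness and the triangle inequality.

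(b) The function $G_0=\rho_{\mathbf 1}(a,\cdot)$ is continuous on $\mathcal S$ and locally $1$-Lipschitz for $\|\cdot\|_1$ in the interior. For small $\tau>0$, the map $x\mapsto x+\tau\nu(x)$ sends $\mathcal S$ into its interior. Mollify $G_0$ near the image and compose with this map. The result is smooth near $\mathcal S$, has partial derivatives bounded by $1+O(\tau)$, and tends to $G_0$ as $\tau$ and the mollification radius tend to zero. Division by $1+O(\tau)$ and multiplication by a cutoff give $G$. ∎

## 4 Safe Sets on which Local Bounds Suffice

**Definition 1.** The set $\mathcal S$ is *$C$-staircase connected* if any $a,b\in\mathcal S$ with $Ca=Cb$ are joined by a continuous path in $\mathcal S$ along which every coordinate is monotone.

The output need not be constant along the path. Convex sets have this property for every $C$, and so does a planar axis-aligned L-shaped corridor with rounded corners.

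**Theorem 1.** *Under Assumption 1, the following are equivalent for any fixed $C$ and $\alpha>0$.*

1. *The set $\mathcal S$ is $C$-staircase connected.*
2. *Whenever $(P,\alpha)$ certifies $(A,\Delta,C)$, every admissible plant has a $(P,\alpha)$-observer.*
3. *Whenever $(P,\alpha)$ certifies $(A,\Delta,C)$, no admissible plant is ambiguous.*

*If 1 fails, then 3 fails with $P=I$, $L=0$, a smooth $f$, and any constant $g$.*

*Proof.* Assume 1, and let $(P,\alpha)$ be a certificate. Choose $\delta>0$ such that (5) remains true when $\delta\|Pv\|_1\|v\|$ is added to its left side. Consider the continuous functions
$$\rho_i(a,b)-\Delta_i|a-b|-\delta\|a-b\|.$$
By Lemma 2(a), they are nonpositive for $\|a-b\|\le r$. On the compact set of pairs with $\|a-b\|\ge r$, they are negative wherever $Ca=Cb$, because a monotone path has length $\Delta_i|a-b|$. Hence they are bounded above by $\kappa\|C(a-b)\|$ for some $\kappa\ge0$. Lemma 1 applies with
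$$N_i(v)=\Delta_i|v|+\delta\|v\|+\kappa\|Cv\|,$$
which proves 2. Clearly, 2 implies 3.

Suppose that 1 fails for the pair $a,b$, and put $d=b-a$. The infimum $\rho_{\mathbf 1}(a,b)$ is attained, by the Arzelà–Ascoli theorem. A path of length $\|d\|_1$ would be monotone, so $\rho_{\mathbf 1}(a,b)>\|d\|_1$. Lemma 2(b) gives $G$ with $D:=G(b)-G(a)>\|d\|_1$. Let $\Pi$ be the orthogonal projector onto $d^\perp$, and set
$$A=-DI-\lambda\Pi,\qquad\Delta=|d|\mathbf 1^\top,\qquad f(x)=A(x-a)+\big(G(x)-G(a)\big)d.$$
With constant $g$, this plant is admissible, and $f(a)=f(b)=0$. Moreover,
$$v^\top Av+|v|^\top\Delta|v|=-D\|v\|^2+(|d|^\top|v|)\|v\|_1-\lambda\|\Pi v\|^2.$$
At $v=\pm d$, this equals $(\|d\|_1-D)\|d\|^2<0$. By (F), applied to $\Pi$, it is at most $-2\alpha_0\|v\|^2$ on $\mathbb R^n$ for some $\lambda,\alpha_0>0$. After $f$, $A$, and $\Delta$ are multiplied by $\alpha/\alpha_0$, (4) holds with $P=I$ and $L=0$. ∎

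**Corollary 1.** *If $\mathbb R^n\setminus\mathcal S$ has a bounded component, then the statements in Theorem 1 hold only if $\ker C=\{0\}$.*

*Proof.* Let $O$ be such a component, and suppose that $0\ne d\in\ker C$. Let $a$ minimize $\operatorname{sgn}(d)^\top x$ over the closure of $O$. Then $a\in\partial\mathcal S$, and $O$ coincides with $\{h<0\}$ near $a$. Hence $\nabla h(a)=-\lambda\operatorname{sgn}(d)^\top$ with $\lambda>0$. The ray from $a$ in the direction $d$ enters $O$ and leaves it at some $b\in\mathcal S$, with $Cb=Ca$.

On a monotone path from $a$ to $b$, one has $\operatorname{sgn}(d)^\top(x-a)=\|x-a\|_1$. Therefore, $h(x)=-\lambda\|x-a\|_1+o(\|x-a\|)$, and the path leaves $\mathcal S$. ∎

Thus, one obstacle of any size invalidates the unmodified LMI as a general test. The next two sections quantify the repair.

## 5 Widened Bounds for Spherical Obstacles

**Assumption 2.** The set $\mathcal S$ is a closed ball $\mathcal X$ from which a finite, nonzero number of open Euclidean balls is removed. Their closures are pairwise disjoint and lie in the interior of $\mathcal X$.

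Let $m_i$ be the second smallest entry of $\Delta_i$, counted with multiplicity, and define
$$\Delta^\sharp_{ij}=\Delta_{ij}+\min_{k\ne j}\Delta_{ik}.$$

**Lemma 3.** *Under Assumption 2, for all $a,b\in\mathcal S$ and $d=b-a$,*
$$\rho_i(a,b)\le\Delta_i^\sharp|d|\qquad\text{and}\qquad\rho_i(a,b)\le\Delta_i|d|+3m_i\|d\|_\infty.\tag{7}$$

*Proof.* The segment $[a,b]$ consists of safe pieces and chords of obstacles, and both right sides are additive along it. It therefore suffices to join two points $a,b$ of one sphere, centered at the origin, by a suitable path on that sphere.

First, consider reversing the signs of nonzero coordinates $x_{j_1},\dots,x_{j_s}$, of magnitudes $c_1\ge\dots\ge c_s$, with the help of another coordinate $x_p$. The following moves are performed at constant norm.

- Move $x_{j_1}$ to zero while $|x_p|$ increases.
- For $l=2,\dots,s$, move $x_{j_l}$ to zero while $x_{j_{l-1}}$ continues past zero to magnitude $c_l$.
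- Move all $s$ coordinates to their targets while $x_p$ returns to its initial value.

Each reversed coordinate is monotone. The helper has variation $2\big(\sqrt{x_p^2+c_1^2}-|x_p|\big)\le2c_1$.

Now let $w^\top=\Delta_i$, and let $k\ne k'$ index its smallest and second smallest entries. Split $\{j:a_jb_j<0\}$ into $I_0$, where $|a_j|\le|b_j|$, and the remainder $I_1$. Starting from $a$, reverse $I_0\setminus\{k\}$ with helper $k$, and reverse $I_0\cap\{k\}$ with helper $k'$. Next, interpolate each $x_j^2$ linearly from $a_j^2$ to $b_j^2$ with fixed signs, using the sign of $b_j$ if $a_j=0$. Finally, reverse $I_1$ in the same way as $I_0$.

The path stays on the sphere and ends at $b$. Apart from its moves as a helper, coordinate $j$ has variation $|d_j|$. Each reversal takes place at magnitude $\min(|a_j|,|b_j|)\le|d_j|/2$. Since $I_0$ and $I_1$ are disjoint, the $w$-length is at most
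$$w^\top|d|+w_{k'}|d_k|+w_k\min\Big\{\sum_{j\ne k}|d_j|,\ 2\|d\|_\infty\Big\}.$$
This implies both inequalities. ∎

The remaining counterexamples are built from one function. Fix $j$ and $\theta\in[0,1)$, and let $x_\perp$ denote the coordinates other than $x_j$. Choose a smooth even function $\beta:\mathbb R\to[0,\theta]$ that has compact support in $(-1,1)$, equals $\theta$ near zero, and satisfies $|\beta'|\le1$. For $\|x\|\ge1$, put
$$\psi_j(x)=\operatorname{sgn}(x_j)\,\beta(\|x_\perp\|).$$
Where this is nonzero, $|x_j|$ is bounded away from zero. Smoothing the sign on a sufficiently short interval therefore extends $\psi_j$ to a smooth odd function on $\mathbb R^n$. On a neighborhood of $\{\|x\|\ge1\}$,
$$\partial_j\psi_j=0,\qquad|\partial_k\psi_j|\le1\ \ (k\ne j),\qquad\psi_j(\pm\mathbf e_j)=\pm\theta.\tag{8}$$

**Theorem 2.** *Let Assumption 2 hold.*

*(a) Every admissible plant satisfies*
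$$|F(a,u)-F(b,u)-A(a-b)|\le\Delta^\sharp|a-b|\qquad\text{for all }a,b\in\mathcal S,\ u\in\mathcal U.\tag{9}$$
*It has a $(P,\alpha)$-observer whenever $(P,\alpha)$ certifies $(A,\Delta^\sharp,C)$.*

*(b) If any one of the intervals $A_{ij}\pm\Delta^\sharp_{ij}$ is shortened, then (9) fails for some smooth admissible plant.*

*(c) Suppose that $\ker C$ is spanned by $\mathbf e_j$. If $|A_{ij}|>\Delta^\sharp_{ij}$ for some $i\ne j$, then every admissible plant has observers of every rate. If $|A_{ij}|<\Delta^\sharp_{ij}$ for all $i$, then some smooth admissible plant is ambiguous.*

*Proof.* Part (a) follows from (6), Lemma 3, and Lemma 1.

Translation and the rescaling $f\mapsto f(r\,\cdot)/r$ preserve Jacobian bounds, so one obstacle may be taken to be the unit ball. For $|c_i|\le1$ and constant $g$, (8) shows that
$$f_i(x)=A_ix+c_i\Big(\theta\Delta_{ij}x_j+\psi_j(x)\min_{k\ne j}\Delta_{ik}\Big)$$
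defines an admissible plant. It satisfies $f_i(\pm\mathbf e_j)=\pm(A_{ij}+c_i\theta\Delta^\sharp_{ij})$. Taking $c_i=\pm1$ and $\theta\to1$ proves (b). Under the second hypothesis of (c), $\theta$ and the $c_i$ can be chosen so that $f(\pm\mathbf e_j)=0$.

Under the first hypothesis of (c), choose $P\succ0$ with $P\mathbf e_j=\mathbf e_j-\lambda\operatorname{sgn}(A_{ij})\mathbf e_i$. This is possible because that vector has a positive inner product with $\mathbf e_j$. With $\Delta^\sharp$ in place of $\Delta$, the left side of (5) at $\mathbf e_j$ is
$$A_{jj}+\alpha+\Delta^\sharp_{jj}-\lambda\big(|A_{ij}|-\Delta^\sharp_{ij}\big).\tag{10}$$
It is negative for large $\lambda$, and (a) applies. ∎

**Remark 2.** The widening does not depend on the number, sizes, or positions of the obstacles. A row with two exactly known entries is not widened at all. On the other hand, a single exactly known entry in an otherwise uncertain row always becomes uncertain.

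## 6 Sensor Requirements

### 6.1 A Dimension-Free Upper Bound

The widened LMI may be infeasible, and Corollary 1 suggests that the whole state might then have to be measured. The following theorem shows that a bounded number of sensors suffices if the original LMI has a margin. For $J\subseteq\{1,\dots,n\}$, let $C_J$ be $C$ with the rows $\mathbf e_j^\top$, $j\in J$, appended.

**Theorem 3.** *Let $\varepsilon>0$. If*

*H1: Assumption 2 holds, and*

*H2: $(P,\alpha)$ certifies $(A,(1+\varepsilon)\Delta,C)$,*

*then there is a set $J$, independent of the obstacles, with*
$$|J|\le74+\lceil72/\varepsilon\rceil,$$
*such that every plant admissible for $(A,\Delta)$ has a $(P,\alpha)$-observer with output $C_Jx$.*

*Proof.* Put $k=74+\lceil72/\varepsilon\rceil$. If $n\le k$, measure every state and apply Theorem 2(a). Otherwise, define on $\ker C$
$$Q(z)=-z^\top P(A+\alpha I)z,\qquad W(z)=|Pz|^\top\Delta|z|.$$
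By H2, $(1+\varepsilon)W(z)<Q(z)$ for $z\ne0$, so $Q$ defines an inner product on $\ker C$. Let $q_j$ represent the functional $z\mapsto z_j$ in this inner product, and let $t_j=Q(q_j)^{1/2}$. Select as $J$ the indices of the $k$ largest $t_j$, and put $t=\min_{j\in J}t_j$.

Fix $v\in\ker C_J$ with $Q(v)=1$. Then $\|v\|_\infty\le t$. Define
$$\eta=1-W(v)>\frac{\varepsilon}{1+\varepsilon},\qquad N=\sum_im_i|(Pv)_i|.$$
By Lemma 1 and the second inequality in (7), it suffices to prove $3Nt<\eta$.

Introduce the linear forms and the quadratic form
$$\ell_j(z)=\sum_i\operatorname{sgn}\big((Pv)_i\big)\Delta_{ij}(Pz)_i,\qquad R(z)=Q(z)-\sum_{j\notin J}\operatorname{sgn}(v_j)\,\ell_j(z)z_j.$$
Then $R(v)=\eta$. Since $\sum_j|\ell_j(z)z_j|\le W(z)<Q(z)$ for nonzero $z\in\ker C$, the form $R$ is positive definite there, and
$$\sum_{j\in J}|\ell_j(z)z_j|\le R(z)\le2Q(z).$$
For any signs $\sigma_j$, the quadratic form $\sum_{j\in J}\sigma_j\ell_j(z)z_j$ is thus bounded in magnitude by $R$. Its polar form at $(v,z)$ is consequently at most $\sqrt{R(v)R(z)}$. Because $v_j=0$ for $j\in J$, this reads
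$$\tfrac12\sum_{j\in J}\sigma_j\ell_j(v)z_j\le\sqrt{2\eta\,Q(z)}\qquad\text{for all }z\in\ker C.$$
Hence $Q\big(\sum_{j\in J}\sigma_j\ell_j(v)q_j\big)\le8\eta$. Averaging over the signs gives
$$t^2\sum_{j\in J}\ell_j(v)^2\le8\eta.$$

Each row $\Delta_i$ has at most one entry below $m_i$, so $\sum_{j\in J}\ell_j(v)\ge(k-1)N$. By the Cauchy–Schwarz inequality, $\sum_{j\in J}\ell_j(v)^2\ge(k-2)N^2$. Therefore,
$$(3Nt)^2\le\frac{72\eta}{k-2}\le\frac{\varepsilon}{1+\varepsilon}\,\eta<\eta^2.\qquad∎$$

**Remark 3.** Some restriction on the shape of the obstacles is needed. Take $A=-I$, $\Delta=\delta\mathbf 1\mathbf 1^\top$, and $C=0$. For small $\delta$, the pair $(I,1/2)$ is a certificate with an arbitrarily large margin. Consider an ellipsoidal obstacle with semi-axis $\delta/4$ along $\mathbf e_j$ and semi-axis $1$ along the other axes. The construction of $\psi_j$ applies outside it. With $\theta=1/2$, and in coordinates centered at the obstacle, $f=-x+\delta\psi_j\mathbf e_j$ is admissible and vanishes at $\pm(\delta/2)\mathbf e_j$. With one such obstacle for each $j$, all $n$ state variables must be measured.

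### 6.2 A Matching Lower Bound

The construction relies on the fact that a sum of random signs has nearly constant magnitude only if one term dominates.

**Lemma 4** (cf. [14, 15]). *If $\chi$ is uniform on $\{\pm1\}^k$ and $X=\chi^\top z$, then $\|z\|^2-\|z\|_\infty^2\le324\operatorname{Var}|X|$.*

*Proof.* The polynomial $Y=X^2-\|z\|^2$ has degree two, so Bonami's lemma [15, Section 9.1] gives $\mathbb EY^4\le81(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb EY^2\le81(\mathbb E|Y|)^2$. The claim follows by combining this with
$$\mathbb EY^2=2\sum_{i\ne j}z_i^2z_j^2\ge2\|z\|^2\big(\|z\|^2-\|z\|_\infty^2\big)$$
and
$$(\mathbb E|Y|)^2\le4\|z\|^2\,\mathbb E\big(|X|-\|z\|\big)^2=8\|z\|^3\big(\|z\|-\mathbb E|X|\big)\le8\|z\|^2\operatorname{Var}|X|.\qquad∎$$

**Theorem 4.** *Let $\alpha>0$, $0<\varepsilon\le1/6000$, and $k=\lfloor1/(6000\varepsilon)\rfloor$. There exist $n$, $A$, $\Delta$, $C$, and $P$ such that $(P,\alpha)$ certifies $(A,(1+\varepsilon)\Delta,C)$ and the following holds on $\mathcal S=\{1\le\|x\|\le2\}$. For every $J$ with $|J|<k$, some smooth plant admissible for $(A,\Delta)$ is ambiguous for the output $C_Jx$.*

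*Proof.* **The data.** Let $\Omega$ consist of $M=\lceil3k/\varepsilon\rceil$ disjoint copies of $\{\pm1\}^k$. Write $\chi(\omega)$ for the sign vector of $\omega\in\Omega$, and $\mathbb E$ for the average over $\Omega$. The state is $x=(z,\zeta)\in\mathbb R^k\times\mathbb R^\Omega$. Put $s=\zeta/\tau$, where $\tau>0$ is fixed below, and define
$$Cx=z-\mathbb E[s\chi],\qquad x^\top Px=\mathbb Es^2+\|Cx\|^2.$$
The rows of $A$ and $\Delta$ that belong to $z$ are zero. The other rows are given by
$$A_\omega x=-\tau\big(2s_\omega-\chi(\omega)^\top z\big),\qquad\Delta_\omega|x|=\tau\big((1-6\varepsilon)\mathbb E|s|+4\varepsilon\|z\|_1\big).$$
Fix $\beta$ as in Section 5, with $\theta=7/8$. Choose $\tau\le1/(8|\Omega|)$ so small that $\beta=7/8$ on $[0,2\tau\sqrt{|\Omega|}]$.

**The certificate.** Let $x\in\ker C$. Then $Px=(0,s/(\tau|\Omega|))$, and $X=\chi^\top z$ is the orthogonal projection of $s$ onto the span of $\chi_1,\dots,\chi_k$. Put $\mu=\mathbb E|s|$ and $r^2=\mathbb E(s-X)^2+\operatorname{Var}|s|$. Then
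$$Q:=-x^\top PAx=2\mathbb Es^2-\|z\|^2=\mu^2+r^2.$$
The triangle inequality for standard deviations gives $\operatorname{Var}|X|\le2r^2$. Also, $\|z\|_\infty\le\mu$. By Lemma 4,
$$\|z\|_1\le\|z\|_\infty+\sqrt{k\big(\|z\|^2-\|z\|_\infty^2\big)}\le\mu+26\sqrt k\,r.$$
Young's inequality now yields
$$|Px|^\top\Delta|x|=(1-6\varepsilon)\mu^2+4\varepsilon\mu\|z\|_1\le(1-2\varepsilon+5408\varepsilon^2k)\mu^2+\tfrac12r^2\le(1-\varepsilon)Q.$$
Since $x^\top Px=\mathbb Es^2\le Q$, the pair $(P,\varepsilon^2/2)$ certifies $(A,(1+\varepsilon)\Delta,C)$.

**The ambiguous plant.** Given $|J|<k$, choose an unmeasured coordinate $z_l$. Choose also $k$ copies of the cube that together contain all measured coordinates of $\zeta$. Put $p=1-k/M\ge1-\varepsilon/3$. Let $s^*$ vanish on the chosen copies and equal $\chi_l/p$ elsewhere, so that $\mathbb E|s^*|=1$ and $\mathbb E[s^*\chi]=\mathbf e_l$.

The vector $d=(\mathbf e_l,\tau s^*)$ satisfies $C_Jd=0$ and $\pm d\in\mathcal S$. Moreover,
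$$|A_\omega d|\le\tau(2/p-1)\le\tau(1+\varepsilon)\qquad\text{for all }\omega.$$
With $\psi_l$ the function in (8) for the coordinate $z_l$, define the odd function
$$G(x)=\big(1-\tfrac{13}2\varepsilon\big)\,\mathbb E[\operatorname{sgn}(s^*)\zeta]+4\varepsilon\tau\big(z_l+\psi_l(x)\big).$$
On $\mathcal S$, its partial derivatives in $z$ are bounded by $4\varepsilon\tau$. Those in $\zeta$ are bounded by $(1-\frac{13}2\varepsilon)/|\Omega|+4\varepsilon\tau\le(1-6\varepsilon)/|\Omega|$. Thus $|\nabla G|\le\Delta_\omega$ on $\mathcal S$. Since $\psi_l(d)=7/8$, one has $G(d)=\tau(1+\varepsilon)$.

Let $g$ be constant, let the $z$-components of $f$ vanish, and set
$$f_\omega(x)=A_\omega x-\frac{A_\omega d}{G(d)}\,G(x).$$
This plant is admissible, and $f(\pm d)=0$. Multiplying $A$, $\Delta$, and $f$ by $2\alpha/\varepsilon^2$ gives the rate $\alpha$. ∎

## 7 An Obstacle Avoidance Example

The following planar example shows that the failure of the LMI can cost safety as well as convergence. Let $\mathcal S=\{x\in\mathbb R^2:1\le\|x\|\le R\}$, $y=x_1$, and $|u|\le\bar u$. Suppose that, on $\mathcal S$,
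$$\partial_2F_1=1,\qquad|\partial_1F_1|\le\lambda,$$
with arbitrary bounds on the second row. The calculation in (10), with $\Delta$ in place of $\Delta^\sharp$, shows that (4) is feasible for every $\alpha$ and $\lambda$. Since $\Delta^\sharp_{12}=\lambda$, Theorem 2(c) supplies observers of every rate when $\lambda<1$.

**Proposition 1.** *If $\lambda>1$ and $R$ and $\bar u$ are large enough, then some smooth plant with these bounds has two initial states with the following properties. Each can be steered to an equilibrium within the interior of $\mathcal S$. No causal output-feedback controller with unique closed-loop solutions keeps both safe from the same initialization.*

*Proof.* Take $\psi=\psi_2$ with $\theta\in(1/\lambda,1)$, and put $v=x_2-\lambda\psi(x)$. Consider
$$\dot x_1=v+3\lambda,\qquad\dot x_2=\lambda\,\partial_1\psi(x)\,(v+3\lambda)+u,$$
with initial states $(0,\pm\lambda\theta)$. The bounds hold by (8).

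From either state, a bounded input holds $x_2$ constant while $\dot x_1\ge\lambda$. Once $x_1=2$, it moves $x_2$ to $-3\lambda$ in unit time, where the plant rests under zero input. These trajectories are bounded and avoid the closed unit disc.

Near $\mathcal S$, the plant obeys $\dot x_1=v+3\lambda$ and $\dot v=u$. Both initial states have $(x_1,v)=(0,0)$. By causality and uniqueness, two safe closed-loop solutions would therefore share $x_1$, $v$, and $u$. While $|x_1|<1$, one lies above the disc and the other below it, so
$$v+\lambda\beta(x_1)\ge\sqrt{1-x_1^2},\qquad v-\lambda\beta(x_1)\le-\sqrt{1-x_1^2}.$$
Hence $|v|\le\lambda$ and $\dot x_1\ge2\lambda$. In finite time, $x_1$ reaches a point of $(0,1)$ where $\beta=0$, and there the two inequalities are incompatible. ∎

## 8 Conclusion

For compact connected $C^1$ safe sets, the ball in the Jacobian assumption of [1] can be replaced by the safe set, for all data certified by the vertex LMI, exactly when that set is $C$-staircase connected. Around disjoint spherical obstacles, the margin (1) is recovered either by certifying the widened bounds $\Delta^\sharp$ or by adding $O(1+1/\varepsilon)$ state sensors. No interval of the widening can be shortened, and the order of the sensor count cannot be lowered.

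Several limitations remain. The results concern noise-free estimation and do not address the learning component of [1]. The obstructions involve states whose connecting segment leaves $\mathcal S$, so they do not arise while the whole error ball is safe. Evaluating $\bar F$ requires a minimization over $\mathcal S$. In Theorem 4, the dimension is exponential in $1/\varepsilon$, and the ambiguous plant depends on the chosen sensors. The best constants, and the number of sensors needed when arbitrary linear outputs may be added, are left open.
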